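# A Short Proof of a PAC-Bayesian Bound for Stable Randomized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of London's PAC-Bayesian generalization bound for uniformly stable randomized learning algorithms. The proof rests on one observation: the cost of replacing the prior by a posterior can be bounded for every dataset, with no probability of failure. Probability is therefore needed only for the prior. Both steps follow from a single inequality of Marton, which we prove from scratch. The argument needs no moment-generating function, no variational formula, no free parameter and no union bound. It also improves the bound, reducing its square-root term by more than a factor of two.

## 1 Introduction

Stochastic gradient descent (SGD) and similar learning algorithms have two sources of randomness: the training data and their own random choices. Algorithmic stability can control both. Bousquet and Elisseeff [2] derived high-probability bounds for stable deterministic algorithms, Elisseeff et al. [4] extended them to algorithms that randomize with a fixed distribution, and Hardt et al. [5] established the stability of SGD. London [8] then allowed the distribution of the random choices to depend on the data. The main result of that paper [8, Theorem 2] bounds the generalization error of all such *posteriors* at once, in terms of their KL divergence from a fixed *prior*.

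The original proof follows the usual PAC-Bayesian route. It bounds a joint moment-generating function (MGF), changes measure, and applies Markov's inequality. This leaves a free parameter whose best value depends on the posterior, so the proof ends with a union bound over an infinite grid and an analysis of the rounding error. Other ways of removing such parameters are known [6, 14], but they too start from exponential moments. Zhou et al. [16, 17] obtain related bounds under a different stability assumption, again through an MGF, which they control with deeper moment inequalities such as that of Bousquet et al. [3].

In this paper, we show that the theorem can be proved without this machinery. For each fixed dataset, the generalization error has bounded differences in the algorithm's random choices. Its mean under any posterior is therefore close to its mean under the prior, by Marton's transportation inequality [9, 10]. The mean under the prior is a single random variable, and the same inequality bounds its tail. Adding the two estimates proves the theorem, under the original assumptions and with better constants. The ingredients are classical, and our contribution is the reduction to them. We prove every ingredient, including Pinsker's inequality, so that the full length of the argument is visible.

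## 2 Preliminaries

We work in the setting of [8]. A dataset $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution $\mathbb D$ on $\mathcal Z$. A learning algorithm $A$ is a deterministic map from a dataset and *hyperparameters* $\theta\in\Theta=\prod_{t=1}^T\Theta_t$ to a hypothesis. It is randomized by drawing $\theta$. In SGD, for example, $\theta_t$ is the index of the example used at step $t$.

For a loss function $L$ with values in $[0,M]$, the *generalization error* is

$$
G(S,\theta)=\mathbb E_{z\sim\mathbb D}\,L(A(S,\theta),z)-\frac1n\sum_{i=1}^n L(A(S,\theta),z_i).
$$

For a distribution $\mathbb Q$ on $\Theta$, we write $G(S,\mathbb Q)=\mathbb E_{\theta\sim\mathbb Q}\,G(S,\theta)$.

The KL divergence is $\mathrm{KL}(\nu\|\mu)=\mathbb E_\nu\ln(d\nu/d\mu)$ if $\nu\ll\mu$, and $+\infty$ otherwise. A bound containing an infinite divergence is read as vacuous. All functions are assumed measurable.

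### 2.1 Relationship to Transportation Inequalities

A real function on a product space has *$c$-bounded differences* if changing any one coordinate changes its value by at most $c$. We use only one fact about such functions.

**Lemma 1.** *Let $\mu=\mu_1\times\dots\times\mu_m$ be a product probability measure, and let $f$ have $c$-bounded differences. Then every distribution $\nu$ on the same space satisfies*

$$
\mathbb E_\nu f\le\mathbb E_\mu f+c\sqrt{\tfrac m2\,\mathrm{KL}(\nu\|\mu)}. \tag{1}
$$

*Consequently, for any $\delta\in(0,1)$, with probability at least $1-\delta$ over $x\sim\mu$,*

$$
f(x)\le\mathbb E_\mu f+c\sqrt{\tfrac m2\ln\tfrac1\delta}. \tag{2}
$$

Equation 1 is the functional form of Marton's inequality [9, 10]; see also [1, Chapter 8]. Equation 2 is McDiarmid's inequality [11], and the idea of deducing such tail bounds by conditioning is also Marton's. Transportation distances have been used before to bound expected generalization error, for instance in [13]. Equation 1 is usually proved by constructing a coupling. Appendix A uses a telescoping sum instead, which works on any product of measurable spaces.

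## 3 Algorithmic Stability

To apply Lemma 1, we need bounded differences in the data and in the hyperparameters. The two stability assumptions of [8] supply them.

### 3.1 Definitions of Stability

Fix a prior $\mathbb P$ on $\Theta$, and let

$$
\ell(S,z)=\mathbb E_{\theta\sim\mathbb P}\,L(A(S,\theta),z).
$$

**Definition 1 (Uniform Stability [4, 8]).** The algorithm $A$ is *$(\beta,\rho)$-uniformly stable* with respect to $L$ and $\mathbb P$ if both of the following hold for all $z\in\mathcal Z$.

- *Data stability:* $|\ell(S,z)-\ell(S',z)|\le\beta$ whenever $S$ and $S'$ differ in one example.
- *Hyperparameter stability:* $|L(A(S,\theta),z)-L(A(S,\theta'),z)|\le\rho$ for every $S$, whenever $\theta$ and $\theta'$ differ in one coordinate.

Data stability is assumed only on average over the prior, whereas hyperparameter stability holds pointwise. Our proof is organized around this difference.

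### 3.2 Stability of the Generalization Error

The following standard estimates [2, 4] also appear in the original proof. We verify them in Appendix B.

**Lemma 2.** *If $A$ is $(\beta,\rho)$-uniformly stable with respect to $L$ and $\mathbb P$, then:*

*(a) for every $S$, the function $G(S,\cdot)$ has $2\rho$-bounded differences;*

*(b) the function $G(\cdot,\mathbb P)$ has $(2\beta+M/n)$-bounded differences;*

*(c) $\mathbb E_{S\sim\mathbb D^n}\,G(S,\mathbb P)\le\beta$.*

## 4 Generalization Bounds

We now state the bounds, whose proofs are in Appendix C. Throughout, let

$$
V=\frac{(M+2n\beta)^2}{n}+4T\rho^2 .
$$

**Theorem 1.** *Let $L$ take values in $[0,M]$, let $\mathbb P$ be a fixed product measure on $\Theta$, and let $A$ be $(\beta,\rho)$-uniformly stable with respect to $L$ and $\mathbb P$. Fix $n,T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathbb D^n$, simultaneously for all distributions $\mathbb Q$ on $\Theta$,*

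$$
G(S,\mathbb Q)\le\beta+(M+2n\beta)\sqrt{\frac{\ln(1/\delta)}{2n}}+\rho\sqrt{2T\,\mathrm{KL}(\mathbb Q\|\mathbb P)}, \tag{3}
$$

*and hence*

$$
G(S,\mathbb Q)\le\beta+\sqrt{\frac12\Big(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac1\delta\Big)V}. \tag{4}
$$

With the same assumptions and quantifiers, [8, Theorem 2] asserts that

$$
G(S,\mathbb Q)\le\beta+\sqrt{2\Big(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac2\delta\Big)V}.
$$

Equation 4 implies this for all values of the parameters. As in the original, the posterior may depend on the data and need not be a product measure.

Equation 3 also shows that the divergence is charged only against hyperparameter stability. For example, London shows that SGD with suitable step sizes has $\beta\le2\lambda^2/(\gamma n)$ and $\rho\le2\lambda^2/(\gamma T)$ under the uniform prior, when the loss is $\lambda$-Lipschitz and the objective is smooth, $\lambda$-Lipschitz and $\gamma$-strongly convex [8, Proposition 4]. For any algorithm with these coefficients, Equation 3 reads

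$$
G(S,\mathbb Q)\le\frac{2\lambda^2}{\gamma n}+\Big(M+\frac{4\lambda^2}{\gamma}\Big)\sqrt{\frac{\ln(1/\delta)}{2n}}+\frac{2\lambda^2}{\gamma}\sqrt{\frac{2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}{T}}.
$$

This sharpens [8, Corollary 1], which has an additional term of order $\sqrt{\mathrm{KL}(\mathbb Q\|\mathbb P)/n}$.

One more application of Lemma 1 gives a bound for a single draw of the hyperparameters, which implies [8, Theorem 3].

**Theorem 2.** *Under the assumptions of Theorem 1, let $S\mapsto\mathbb Q_S$ be a probability kernel whose values are product measures on $\Theta$. With probability at least $1-\delta$ over $S\sim\mathbb D^n$ and $\theta\sim\mathbb Q_S$,*

$$
G(S,\theta)\le\beta+\rho\sqrt{2T\ln\frac2\delta}+\sqrt{\frac12\Big(\mathrm{KL}(\mathbb Q_S\|\mathbb P)+\ln\frac2\delta\Big)V}.
$$

We do not revisit the $\chi^2$ bound of [8, Theorem 1], which is a separate result under a different stability assumption.

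### 4.1 Comparison with Earlier Proofs

We know of no published proof of [8, Theorem 2] other than the original. The most economical variant we can assemble from later PAC-Bayesian work replaces its grid by an exponential moment of the *squared* deviation, as in [6]. The table compares the three arguments, all of which use Lemma 2.

| Step | Original [8] | Original, shortened as in [6] | This paper |
|---|---|---|---|
| One coordinate | Hoeffding's lemma | Hoeffding's lemma | Pinsker's inequality |
| Many coordinates | Martingale MGF bound | Martingale MGF bound | Telescoping sum |
| High probability | Markov's inequality | Markov's inequality | Conditioning on the failure event |
| Passing from an MGF to posteriors | Donsker–Varadhan | Donsker–Varadhan and Jensen | Not needed |
| Removing the free parameter | Infinite grid, union bound, rounding | Squared exponential moment | Not needed |

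The first three rows are counterparts of one another, and the saving is in the last two. Both MGF arguments average over the data before treating the posterior. They must then construct one event on which posteriors of every divergence are controlled. Our event involves only $G(S,\mathbb P)$, so uniformity over posteriors is automatic.

The closest precedent for splitting the error at $G(S,\mathbb P)$ is the analysis of Elisseeff et al. [4, Theorem 15], where the hyperparameters are drawn from the prior itself. Our bound on $G(S,\mathbb P)$ is that of Bousquet and Elisseeff [2], applied to $\ell$.

**Remark 1.** Lemma 1 is no stronger than Theorem 1 requires, because the theorem implies it in turn. Let $f$ have $c$-bounded differences on $\Theta$, with $\mathbb E_{\mathbb P}f=0$, and put $M=Tc$, so that $|f|\le M$. Let $\mathbb D$ be uniform on $\{1,\dots,n^2\}$, and let $L(h,z)=h_z$ for $h\in[0,M]^{n^2}$. Define $A(S,\theta)_z$ to be $(M-f(\theta))/2$ if $z$ occurs in $S$, and $(M+f(\theta))/2$ otherwise. This algorithm is $(0,c/2)$-uniformly stable. Moreover, $G(S,\theta)=u\,f(\theta)$, where $u\in[1-1/n,1]$ is the mass of the points absent from $S$. Letting $n\to\infty$ and then $\delta\to1$ in Equation 4 gives Equation 1. Since Equation 1 is asymptotically tight for a fair coin and a slightly biased one, the constant $1/2$ in Equation 4 cannot be lowered.

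## 5 Conclusions and Future Work

London's bound is the sum of a classical stability bound for the prior and a deterministic bound on the cost of leaving the prior. Proving the two separately shortens the argument and yields the optimal leading constant. It also lets either part be improved on its own. In particular, $G(S,\mathbb P)$ is the generalization error of the deterministic, uniformly stable rule $S\mapsto\ell(S,\cdot)$, so sharper bounds for such rules [3, 12] can be substituted directly. It would be interesting to know whether a similar separation holds under the sub-exponential stability condition of [16], which does not assume hyperparameter stability.

## A Proofs from Section 2

### A.1 Pinsker's Inequality

In this appendix, an expectation without a subscript is taken under $\mu$. Let $p$ and $q$ be probability densities with respect to $\mu$, with $p=0$ almost everywhere on $\{q=0\}$. We read $p\ln(p/q)$ as $0$ where $p=0$. Pinsker's inequality states that

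$$
\mathbb E|p-q|\le\sqrt{2\,\mathbb E[p\ln(p/q)]}. \tag{5}
$$

We recall the classical proof [7], [15, Lemma 2.5]. The function

$$
h(x)=(2x+4)(x\ln x-x+1)-3(x-1)^2
$$

satisfies $h(1)=h'(1)=0$ and $h''(x)=4(\ln x+1/x-1)\ge0$. Hence $h\ge0$ on $[0,\infty)$. Taking $x=p/q$ gives, almost everywhere,

$$
|p-q|\le\sqrt{\frac{2p+4q}{3}}\;\sqrt{p\ln\frac pq-p+q}.
$$

The expressions under the roots have means $2$ and $\mathbb E[p\ln(p/q)]$, so Cauchy–Schwarz gives Equation 5. ∎

### A.2 Proof of Lemma 1

We may assume that $\mathrm{KL}(\nu\|\mu)<\infty$. Let $r=d\nu/d\mu$, and note that $f$ is bounded. For $0\le k\le m$, let $r_k$ and $f_k$ be the results of averaging $r$ and $f$ over $x_{k+1},\dots,x_m$ under $\mu$. Thus $r_k$ is the density of the first $k$ coordinates under $\nu$, with $r_0=1$ and $r_m=r$.

Since $r_{k-1}$ does not depend on $x_k$, we have $\mathbb E[r_{k-1}f_{k-1}]=\mathbb E[r_{k-1}f_k]$. Therefore

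$$
\mathbb E_\nu f-\mathbb E f=\mathbb E[r_mf_m]-\mathbb E[r_0f_0]=\sum_{k=1}^m\mathbb E\big[(r_k-r_{k-1})f_k\big].
$$

Fix $x_1,\dots,x_{k-1}$ outside a null set. As a function of $x_k$, the factor $r_k-r_{k-1}$ has mean zero, and $f_k$ takes values in an interval of length $c$. Subtracting the midpoint of this interval from $f_k$ leaves the integral over $x_k$ unchanged. The $k$th term is therefore at most $\frac c2\,\mathbb E|r_k-r_{k-1}|$.

Next, let

$$
K_k=\mathbb E\Big[r_k\ln\frac{r_k}{r_{k-1}}\Big]=\mathbb E_\nu\ln\frac{r_k}{r_{k-1}}.
$$

The logarithms telescope, so $\sum_kK_k=\mathbb E_\nu\ln r=\mathrm{KL}(\nu\|\mu)$. (Each $r_k$ is positive and finite $\nu$-almost surely. The expectations may be added because the negative part of the $k$th logarithm is at most $r_{k-1}/r_k$, whose $\nu$-mean is at most $1$.)

Equation 5 and Cauchy–Schwarz now give

$$
\mathbb E_\nu f-\mathbb E f\le\frac c2\sum_{k=1}^m\mathbb E|r_k-r_{k-1}|\le\frac c2\sum_{k=1}^m\sqrt{2K_k}\le c\sqrt{\tfrac m2\,\mathrm{KL}(\nu\|\mu)},
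$$

which is Equation 1.

Finally, let $B$ be the set on which Equation 2 fails, and suppose that $\mu(B)>\delta$. Then $\nu=\mu(\cdot\mid B)$ has $\mathrm{KL}(\nu\|\mu)=\ln(1/\mu(B))<\ln(1/\delta)$. By Equation 1, $\mathbb E_\nu f$ is at most the right-hand side of Equation 2. This is impossible, since $f$ exceeds that value everywhere on $B$. ∎

## B Proofs from Section 3

### B.1 Proof of Lemma 2

(a) Changing one coordinate of $\theta$ moves every loss by at most $\rho$, and $G(S,\theta)$ is a difference of two averages of losses.

(b) We have

$$
G(S,\mathbb P)=\mathbb E_{z\sim\mathbb D}\,\ell(S,z)-\frac1n\sum_{j=1}^n\ell(S,z_j).
$$

Replacing $z_i$ moves the first term by at most $\beta$. It moves each $\ell(S,z_j)$ with $j\ne i$ by at most $\beta$, and the remaining summand by at most $M$. The total change is at most $2\beta+M/n$.

(c) Draw $z\sim\mathbb D$ independently of $S$, and let $S^{i,z}$ be $S$ with $z_i$ replaced by $z$. The pairs $(S,z)$ and $(S^{i,z},z_i)$ have the same distribution, so

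$$
\mathbb E\,\ell(S,z)=\mathbb E\,\ell(S^{i,z},z_i)\le\mathbb E\,\ell(S,z_i)+\beta.
$$

Averaging over $i$ proves the claim. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 1

Apply Equation 1 with $\mu=\mathbb P$ and $f=G(S,\cdot)$. By Lemma 2(a), for *every* dataset $S$ and *every* posterior $\mathbb Q$,

$$
G(S,\mathbb Q)\le G(S,\mathbb P)+\sqrt{\tfrac12\cdot4T\rho^2\cdot\mathrm{KL}(\mathbb Q\|\mathbb P)}.
$$

Apply Equation 2 with $\mu=\mathbb D^n$ and $f=G(\cdot,\mathbb P)$. By Lemma 2(b) and (c), with probability at least $1-\delta$,

$$
G(S,\mathbb P)\le\beta+\sqrt{\tfrac12\cdot\tfrac{(M+2n\beta)^2}{n}\cdot\ln\tfrac1\delta}.
$$

This event does not involve $\mathbb Q$. On it, the two displays give Equation 3 for all $\mathbb Q$ at once. Equation 4 follows from the Cauchy–Schwarz inequality $\sqrt{ax}+\sqrt{by}\le\sqrt{(a+b)(x+y)}$. ∎

### C.2 Proof of Theorem 2

For each $S$, apply Equation 2 with $\mu=\mathbb Q_S$ and $f=G(S,\cdot)$. By Lemma 2(a), with probability at least $1-\delta/2$ over $\theta\sim\mathbb Q_S$,

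$$
G(S,\theta)\le G(S,\mathbb Q_S)+\rho\sqrt{2T\ln(2/\delta)}.
$$

Equation 4, with $\delta/2$ in place of $\delta$, bounds $G(S,\mathbb Q_S)$ with probability at least $1-\delta/2$ over $S$. Both bounds hold together with probability at least $1-\delta$, and combining them proves the theorem. ∎
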